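# Exact Inference in Nonparametric Markov Random Fields: A Dichotomy at Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the models underlying templated kernel belief propagation by the difficulty of exact inference. Such a model places one symmetric pair distribution, in Bethe form, on every edge of a graph. The state space may be any standard Borel space, and no smoothness or parametric form is assumed. We require only that the pair have maximal correlation below one, and a density in $L^q$, for some $q>2$, relative to the product of its marginals.

We prove that there are two possibilities. Either the pair is Gaussian in a feature space, possibly of infinite dimension, and the partition function is a product of determinants. Or computing the partition function to a given number of bits is #P-hard, even without evidence and on graphs of maximum degree three. We also prove an unconditional counterpart for algorithms that compute the partition function by passing arbitrary messages between $k$-tuples of anonymous nodes. The value $k=1$ suffices only for independent variables, $k=2$ suffices for Gaussian pairs, and no $k$ suffices for any other pair.

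## 1 Introduction

Belief propagation (BP) is exact on trees and approximate on graphs with loops (Pearl, 1988). In Gaussian models the approximation can be removed, since the partition function on any graph is given by a determinant. Many variables of interest, such as depths, angles and strings, are far from Gaussian. Kernel BP (Song et al., 2011) treats them by learning the conditional expectation operator of a neighbouring pair and passing functions as messages. This makes an infinite-dimensional family of models available, and raises a basic question: which of them can be solved exactly on graphs with loops? Song et al. also leave open what a Gaussian model in feature space should be. The two questions turn out to be closely linked.

Our first contribution is a dichotomy for models built from one symmetric pair distribution in Bethe form. Under the two conditions in the abstract, the partition function is #P-hard to compute to high precision unless the pair is Gaussian in a feature space. Hardness holds at maximum degree three. This is optimal, because graphs of maximum degree two consist of paths and cycles.

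Dichotomies on finite state spaces are well developed (Dyer and Greenhill, 2000; Bulatov and Grohe, 2005), and extend to graphs whose degree is bounded by a constant depending on the model (Govorov et al., 2020). Their tractable nonnegative cases are built from rank-one blocks. On infinite spaces, tractable models can have infinite rank and real dependence between the variables. We know of no published classification in that setting.

Our second contribution needs no complexity assumption. We allow messages of unlimited size and precision, exchanged between $k$-tuples of nodes that carry no identifiers. For the same class of models, the smallest $k$ that determines the partition function is 1, 2 or infinite, according as the pair is independent, Gaussian or neither.

Our third contribution is the structure theorem behind both results. It removes Gaussian factors from the model one at a time, until either nothing is left or a fixed graph of degree three exposes a nonzero higher cumulant. Hardy's uncertainty principle is what allows degree three to suffice.

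## 2 Markov Random Fields And Exact Inference

Let $(\mathcal X,\mu)$ be a standard Borel probability space. A *template* is a symmetric measurable function $\Psi\ge0$ with $\int\Psi(x,y)\mu(dy)=1$. It is the density of a symmetric pair distribution relative to the product of its marginals. On a simple graph $G$ it defines the model

$$
P_G(dx)=\frac1{Z(G)}\prod_{st\in E(G)}\Psi(x_s,x_t)\prod_{s}\mu(dx_s). \tag{1}
$$

This is the Bethe form used in Section 3 of Song et al. (2011). With $(Tu)(x)=\int\Psi(x,y)u(y)\mu(dy)$, the BP update is $m_{ts}=T(\prod_{u\setminus s}m_{ut})$. On a forest, $P_G$ is a stationary Markov chain and $Z(G)=1$. On any graph, the Bethe estimate of $Z(G)$ at the fixed point $m\equiv1$ is 1. Thus $Z(G)$ is the exact correction for loops.

We assume throughout:

- **(A1)** $\Psi\in L^q(\mu\otimes\mu)$ for some $q>2$.
- **(A2)** $T$ has norm less than one on the mean-zero functions in $L^2(\mu)$.

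By (A1), $T$ is self-adjoint and Hilbert–Schmidt. Given (A1), condition (A2) holds whenever $\Psi>0$ almost everywhere.

Let $h_n$ be the orthonormal Hermite polynomials, and let

$$
M_\rho(s,t)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big)=\sum_{n\ge0}\rho^nh_n(s)h_n(t)
$$

be the Mehler kernel. We call $\Psi$ *Gaussian* if

$$
\Psi(x,y)=\prod_iM_{\rho_i}(f_i(x),f_i(y)), \tag{2}
$$

where the finitely or countably many features $f_i$ are independent standard normal variables under $\mu$, $0<|\rho_i|<1$, and $\sum_i\rho_i^2<\infty$. The empty product $\Psi\equiv1$ is allowed. Every Gaussian template satisfies (A1) and (A2).

The problem $\mathrm{Eval}(\Psi)$ takes a simple graph $G$ and an integer $b$ in unary, with the promise $Z(G)\le2^b$. It asks for $Z(G)$ to within $2^{-b}$.

**Theorem 1.** *Let $\Psi$ satisfy (A1) and (A2).*

*(a) If $\Psi$ is Gaussian, then $\mathrm{Eval}(\Psi)$ has polynomial-size circuits. It has a polynomial-time algorithm if there are finitely many $\rho_i$, each computable in polynomial time.*

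*(b) Otherwise $\mathrm{Eval}(\Psi)$ is #P-hard under polynomial-time Turing reductions, even on graphs of maximum degree three.*

Circuits appear in (a) only because the $\rho_i$ are arbitrary real numbers. Unless #P has polynomial-size circuits, the two cases are exclusive.

We measure message passing by the Weisfeiler–Leman (WL) hierarchy. At order 1, all nodes start in the same state. Each repeatedly applies an arbitrary function to its own state and the multiset of its neighbours' states. BP on (1) is of this form.

At order $k\ge2$, states belong to $k$-tuples, and initially record adjacencies and equalities. An update sees the tuple's own state and the multiset, over nodes $w$, of the $k$ states obtained by substituting $w$ for one entry. The output is any function of the multisets of states.

We say that $Z$ *has order $k$* if it agrees on all pairs of graphs that no such algorithm distinguishes. Two graphs are indistinguishable at order $k$ exactly when Duplicator wins the bijective game with $k+1$ pebbles (Cai et al., 1992; Hella, 1996). Equivalently, they receive equally many homomorphisms from each graph of treewidth at most $k$ (Dvořák, 2010).

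**Theorem 2.** *Let $\Psi$ satisfy (A1) and (A2). Then $Z$ has order 1 if and only if $\Psi\equiv1$. It has order 2 if $\Psi$ is Gaussian. If $\Psi$ is not Gaussian, then for every $k$ there are two graphs of maximum degree three, indistinguishable at order $k$, whose partition functions are finite and different.*

**Corollary 3.** *Under (A1) and (A2), every bounded nonconstant template is in the hard case of both theorems. If $\Psi>0$ is not Gaussian, it is also #P-hard to compute the edge-marginal expectation $\mathbb E_G[1/\Psi(X_s,X_t)]$ to $b$ bits on graphs of maximum degree three.*

## 3 Properties of Gaussian Models

Let $G$ have $n$ nodes, adjacency matrix $A$, degree matrix $D$ and non-backtracking matrix $B$. Put

$$
F_G(\rho)=(1-\rho^2)^{|E|-n}\det\big(I-\rho A+\rho^2(D-I)\big)=\det(I-\rho B). \tag{3}
$$

The second equality is the Ihara–Bass formula (Bass, 1992). Gaussian integration shows that $M_\rho$ has partition function $Z_\rho(G)=F_G(\rho)^{-1/2}$ if $I-\rho A+\rho^2(D-I)$ is positive definite, and $Z_\rho(G)=\infty$ otherwise. Such expressions for the correction to Gaussian BP are known (Johnson et al., 2009).

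For (2), independence of the features gives $Z(G)=\prod_iZ_{\rho_i}(G)$. The passage to infinitely many factors is valid because $\mathbb E M_\rho^p=1+O_p(\rho^2)$ for small $\rho$, so the tails of (2) tend to 1 in every $L^p$. Section S3 turns this formula into a proof of Theorem 1(a).

The value $Z_\rho(G)$ is determined by $n$, $|E|$ and the traces of words in $A$ and $D$. These traces count homomorphisms from graphs of treewidth at most two. Hence Gaussian partition functions have order 2.

Order 1 cannot distinguish an 8-cycle from two 4-cycles. Their partition functions are $1+\sum\lambda^8$ and $(1+\sum\lambda^4)^2$, where $\lambda$ runs over the nontrivial eigenvalues of $T$. These agree only when $\Psi\equiv1$, in which case $Z\equiv1$. This proves the first two assertions of Theorem 2.

Write $R=\operatorname{diag}(\rho_i)$, and let $d_s$ be the degree of $s$. When $Z(G)<\infty$, the features form a Gaussian field with precision blocks
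$$A_{ss}=I+d_sR^2(I-R^2)^{-1},\qquad A_{st}=-R(I-R^2)^{-1}.$$
For these models, the precision operators sought by Song et al. are therefore diagonal in eigenfunctions of $T$. The span of the features is never dense among mean-zero functions, since it is orthogonal to $h_2(f_1)$.

## 4 Extracting Gaussian Features

Long paths isolate the leading eigenfunctions of $T$, but those eigenfunctions do not decide the problem. For example, $\Psi$ could be the product of a strong Gaussian interaction and a weak binary one. We need a way to remove Gaussian factors and inspect what remains.

Below, $C$ denotes a constant that may depend on $\Psi$ and on fixed objects constructed from it. Its value may change from line to line.

### 4.1 Skeletons and Gaussian Factors

Let $\Psi_k$ be the kernel of $T^k$, which is the potential of a path with $k$ edges. A *skeleton* $\Gamma$ is a loopless multigraph of maximum degree three whose edges have integer lengths at least $L_0$. It represents the simple graph obtained by replacing each edge with a path of that length. We write $U(\Gamma)$ for its vertices of degree at most two.

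Section S1 fixes $L_0\ge3$ so that $\Psi_k\in L^6$ for $k\ge L_0$, and so that every skeleton with $m$ edges satisfies

$$
4^{-m}\le Z(\Gamma)\le2^m. \tag{4}
$$

It also shows that eigenfunctions with nonzero eigenvalue have all moments under $P_\Gamma$.

A *Gaussian factor* is a finite, possibly empty, vector of functions $f$ that is standard normal under $\mu$ and satisfies $Th_n(f)=\rho^nh_n(f)$ for every multi-index $n$, where $0<|\rho_i|<1$. Equivalently, for one step $(X,Y)$ of the chain, $f(Y)$ given $X$ has law $\mathcal N(Rf(X),I-R^2)$. Define

$$
\Phi_k(x,y)=\prod_iM_{\rho_i^k}(f_i(x),f_i(y)),\qquad \Omega_k=\Psi_k/\Phi_k .
$$

Let $P^0_\Gamma$ and $Z^0(\Gamma)$ refer to the model with $\Phi_k$ in place of $\Psi_k$, and put $c(\Gamma)=Z(\Gamma)/Z^0(\Gamma)$.

The factor *separates* if there is a threshold $L_*\ge L_0$ with the following property. For every skeleton with lengths at least $L_*$, the vector $f(X_{U(\Gamma)})$ has the same law under $P_\Gamma$ and $P_\Gamma^0$. The empty factor separates.

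Separation lets us remove the Gaussian factor from selected edges. Let $\Gamma$ have lengths at least $L_*$, and let $F$ be a set of edges with all ends in $U=U(\Gamma)$. Then

$$
\mathbb E_{\Gamma-F}\Big[\prod_{e\in F}\Omega_e\ \Big|\ f(X_U)\Big]=\frac{c(\Gamma)}{c(\Gamma-F)}. \tag{5}
$$

To see this, take expectations under independent draws from $\mu$. Separation says
$$\mathbb E\Big[\prod_\Gamma\Psi_e\,\Big|\, f(X_U)\Big]=c(\Gamma)\,\mathbb E\Big[\prod_\Gamma\Phi_e\,\Big|\, f(X_U)\Big],$$
and likewise for $\Gamma-F$. Divide the two identities, noting that $\prod_F\Phi_e$ is a function of $f(X_U)$.

The space $L^2(f)$ of square-integrable functions of $f$ is invariant under $T$. Let $\Lambda<1$ be the norm of $T$ on its orthogonal complement. If $\Lambda>0$, let $\phi=(\phi_1,\dots,\phi_d)$ be an orthonormal eigenbasis for the eigenvalues $\pm\Lambda$ in that complement. Section S1 gives $\theta\in[\Lambda^2,\Lambda)$ such that, for $p\ge2$ and even $L\ge C\log p$,

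$$
\big\|\Omega_L(x,y)-1-\Lambda^L\langle\phi(x),\phi(y)\rangle\big\|_p\le p^C\theta^L. \tag{6}
$$

The same estimate holds when $x$ and $y$ are vertices of two independent copies of a fixed skeleton.

An *obstruction* consists of a separating Gaussian factor with $\Lambda>0$, a skeleton $\Gamma$ with lengths at least $L_*$, and distinct leaves $1,\dots,r$ of $\Gamma$, with $r\ge3$, whose joint cumulant tensor

$$
\kappa=\operatorname{cum}_{P_\Gamma}\big(\phi(X_1),\dots,\phi(X_r)\big)\in(\mathbb R^d)^{\otimes r}
$$

is nonzero.

**Proposition 4.** *Every non-Gaussian template has an obstruction.*

Suppose that $\Psi$ has no obstruction, and let $f$ be a separating Gaussian factor with $\Lambda>0$. In the next three subsections we show that $g=(f,\phi)$ is again a separating Gaussian factor. All lengths are at least $L_*$, and $R$ now denotes the diagonal matrix of eigenvalues of $g$.

### 4.2 Cumulants at the Leaves

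We first show that the joint cumulants of $g$ at three or more distinct leaves vanish. This holds for $\phi$ alone by assumption, and for $f$ alone by separation.

For mixed cumulants, let $t$ list the values of $f$ at all leaves of $\Gamma$. For a set $I$ of leaves, put $m(t)=\mathbb E_\Gamma[\bigotimes_{u\in I}\phi(X_u)\mid t]$. Take two copies of $\Gamma$, and join corresponding leaves in a subset of $I$ by edges of even length $L$. Applying (5) to every such subset shows that

$$
\mathbb E\Big[\prod_{u\in I}\big(\Omega_L(X_u,X'_u)-1\big)\ \Big|\ t,t'\Big]
$$

is constant, where the expectation is over two independent copies.

Divide by $\Lambda^{L|I|}$ and let $L\to\infty$. By (6), $\langle m(t),m(t')\rangle$ is almost surely constant. Centring in $t$ and $t'$ and taking the second moment shows that the covariance matrix of $m(t)$ is zero. Hence $m$ is constant. Leaf moments involving both $f$ and $\phi$ therefore factor, and their mixed cumulants vanish.

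### 4.3 From Trees to Gaussian Features

So far we control only moments at distinct leaves. To obtain the law of $g$ at one node, we use the following fact. Its proof rests on the known extremality of the Gaussian among positive, positive definite functions (see Jaming et al., 2009).

**Lemma 5.** *Let $x\sim\mu$, and let $S,S'$ be conditionally independent real variables with common law $\pi_x$. If $S-S'\sim\mathcal N(0,2\sigma^2)$ with $\sigma>0$, then $\pi_x$ is normal with variance $\sigma^2$ for almost every $x$.*

*Proof.* Let $\nu_x$ be the conditional law of $S-S'$, so that $\hat\nu_x=|\hat\pi_x|^2\ge0$. For measurable $A$, the measure $\nu_A=\int_A\nu_x\,\mu(dx)$ has a density bounded by a multiple of $e^{-z^2/4\sigma^2}$. Its characteristic function satisfies $0\le\hat\nu_A(\xi)\le e^{-\sigma^2\xi^2}$.

Hardy's theorem (1933) states that these two bounds force the density to be a multiple of $e^{-z^2/4\sigma^2}$. Thus $\nu_A=\mu(A)\mathcal N(0,2\sigma^2)$ for every $A$, and so $\nu_x=\mathcal N(0,2\sigma^2)$ almost everywhere. By Cramér's theorem (1936), independent variables with a normal sum are normal. ∎

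Let $\gamma$ be the standard normal law of a vector $s$ with the dimension of $g$. Define $\mathcal M$ on polynomials in $s$ by $\mathcal Mh_n=\rho^nh_n$. We run BP simultaneously in our model and in this Gaussian model, forming pairs $(u,p)$ of messages. Begin with $(1,1)$ and $(T^kg_i,\mathcal M^ks_i)$, and close under

$$
(u,p),\ (u',p')\ \longmapsto\ \big(T^k(uu'),\ \mathcal M^k(pp')\big),\qquad k\ge L_*.
$$

Each $\langle u,u'\rangle_\mu$ is a moment of coordinates of $g$ at distinct leaves of a tree skeleton. The means and covariances at these leaves agree with the Gaussian model, because $g$ consists of orthonormal eigenfunctions. The higher cumulants vanish by Section 4.2. Therefore $\langle u,u'\rangle_\mu=\langle p,p'\rangle_\gamma$.

The polynomials $p$ span all polynomials, by induction on degree, since $\mathcal M$ is invertible in each degree. Hence $p\mapsto u$ extends to a linear isometry $V$ with $V1=1$, $Vs_i=g_i$, and

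$$
T^k(Vp\cdot Vp')=V\mathcal M^k(pp'),\qquad k\ge L_*. \tag{7}
$$

Fix $k\ge L_*$ and a vector $\omega\ne0$, and put $m_j=V\mathcal M^k(\langle\omega,s\rangle^j)$. Apply (7) with $p=p'$ a polynomial in $\langle\omega,s\rangle$ with rational coefficients. Since $T$ preserves positivity, the Hankel matrices $(m_{i+j}(x))$ are positive semidefinite for almost every $x$. By Hamburger's theorem, the $m_j(x)$ are the moments of a probability measure $\pi_x$.

As $V$ is an isometry, the numbers $\int m_im_j\,d\mu$ are the joint moments of a centred Gaussian pair with variances $|\omega|^2$ and covariance $|R^k\omega|^2$. In particular, almost every $\pi_x$ has a finite Laplace transform. It is therefore determined by its moments and is measurable in $x$.

Two conditionally independent draws from $\pi_x$ have the moments, and hence the law, of that Gaussian pair. Lemma 5 gives

$$
\pi_x=\mathcal N\big(\langle R^k\omega,g(x)\rangle,\ \sigma^2\big),\qquad\sigma^2=|\omega|^2-|R^k\omega|^2>0 .
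$$

Let $P_j(a)$ be the $j$th moment of $\mathcal N(a,\sigma^2)$. We have $\mathcal M^k(\langle\omega,s\rangle^j)=P_j(\langle R^k\omega,s\rangle)$, and we have just shown that $V$ sends this polynomial to $P_j(\langle R^k\omega,g\rangle)$. As $j$ and $\omega$ vary, these span all polynomials. Thus $Vp=p(g)$ for every $p$.

It follows that $g$ has standard normal moments, and so is standard normal. Equation (7), with $p'=1$ and two consecutive values of $k$, gives $Th_n(g)=\rho^nh_n(g)$. Hence $g$ is a Gaussian factor.

### 4.4 From Trees to Graphs with Loops

Next, $g(X_{U(\Gamma)})$ is Gaussian under $P_\Gamma$ for every skeleton with lengths at least $L_*$. To see this, attach to each $u\in U(\Gamma)$, by one edge, a tree skeleton with many leaves. This leaves the law on $\Gamma$ unchanged.

At a new leaf at distance $k$ from $u$, the value of $g$ is $R^kg(X_u)$ plus noise. These noises are jointly Gaussian and independent of $X_\Gamma$. Every cumulant of $g(X_{U(\Gamma)})$ of order at least three, with repeated vertices allowed, is therefore a nonzero multiple of a cumulant at distinct leaves. It vanishes by Section 4.2.

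It remains to identify the mean and covariance of this Gaussian law. The following lemma, proved in Section S2, does so.

**Lemma 6.** *Let $g$ be a Gaussian factor. If $g(X_{U(\Gamma)})$ is Gaussian under $P_\Gamma$ for all skeletons with lengths at least $L_*$, then $g$ separates with threshold $10L_*$.*

*Proof of Proposition 4.* Suppose there is no obstruction. Start from the empty factor, and replace $f$ by $(f,\phi)$ as long as $\Lambda>0$. Each step strictly decreases $\Lambda$, and its values are moduli of eigenvalues of a compact operator. So $\Lambda$ reaches zero or tends to zero.

Let $f$ list all the features obtained. Then $T$ vanishes on the complement of $L^2(f)$, and $\Psi=\sum_n\rho^nh_n(f(x))h_n(f(y))$. This is (2). ∎

## 5 From Cumulants to Hard Graphs

Fix an obstruction. We build two graphs whose comparison cancels every contribution except those that use each edge of a prescribed network. The parity construction is due to Cai et al. (1992). Curticapean (2024) used it to extract terms of homomorphism expansions in polynomial time.

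### 5.1 A Twisted Pair of Graphs

Let $H$ be a connected, loopless, $r$-regular multigraph with $J$ edges. At each vertex, the incident edges are numbered $1,\dots,r$. Let $\kappa[H]$ be the scalar obtained by placing $\kappa$ at every vertex and contracting along the edges.

Each vertex $v$ has a list $\mathcal A_v$ of at most 16 allowed labellings of its incident edges. Let $\#H$ count the labellings of $E(H)$ that are allowed at every vertex.

A *site* at $v$ is a pair $(\alpha,\epsilon)$ with $\alpha\in\mathcal A_v$, $\epsilon\in\{\pm1\}^r$ and $\prod_e\epsilon_e=1$. Encode it in $r+4$ bits, using four for $\alpha$ and one for each sign.

Each site receives a copy of $\Gamma$, whose leaves $1,\dots,r$ correspond to the edges at $v$. Make each of these leaves the root of a complete binary tree of depth $r+4$, with a fixed even edge length at least $L_*$. Let $\ell$ be the distance from root to leaf. Call the disjoint union of all these graphs $G_0$.

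For an edge $e=uv$, consider sites $(\alpha,\epsilon)$ at $u$ and $(\alpha',\epsilon')$ at $v$ with $\alpha_e=\alpha'_e$. In each site's tree for $e$, select the leaf that encodes the other site. A *wire over $e$* is an edge of even length $L$ between these two leaves. Its *sign* is $\epsilon_e\epsilon'_e$. Each leaf belongs to at most one wire.

Form $G_+$ by adding all positive wires. Form $G_-$ in the same way, except that over one edge $e_0$ we add the negative wires instead. Both graphs are skeletons.

For $\eta\in\{\pm1\}^r$ with product 1, the *flip* by $\eta$ at $v$ sends each site $(\alpha,\epsilon)$ at $v$ to $(\alpha,\epsilon\eta)$. It also adds the corresponding bit string, modulo two, to the codes in the trees that face $v$. Adding a fixed string is an automorphism of a binary tree. So a flip is an automorphism of $G_0$, and it multiplies the signs of the wires over $e$ by $\eta_e$.

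**Lemma 7.** *For even $L\ge C\log J$,*

$$
\Delta:=\frac{c(G_+)-c(G_-)}{c(G_0)}
=2\Big(\frac{\Lambda^{L+2\ell}}2\Big)^{J}\Big(2^{(r-1)|V(H)|}\,\kappa[H]\,\#H+\mathrm{err}\Big), \tag{8}
$$

*where $|\mathrm{err}|\le J^{CJ}(\theta/\Lambda)^L$.*

*Proof.* All expectations are under $P_{G_0}$. Let $W_e^\pm$ be the product of $\Omega_L$ over the wires of sign $\pm$ over $e$. Put $W_e^{\rm ev}=(W_e^++W_e^-)/2$ and $W_e^{\rm odd}=(W_e^+-W_e^-)/2$.

Flips show that $\mathbb E[\prod_{e\in I}W_e^{\rm odd}\prod_{e\notin I}W_e^{\rm ev}]=0$ unless $I$ contains all or none of the edges at each vertex. Since $H$ is connected, only $I=\emptyset$ and $I=E(H)$ remain. Equation (5) now gives

$$
\Delta=2\,\mathbb E\prod_eW_e^{\rm odd}.
$$

There are boundedly many wires over each edge. By (6), $W_e^{\rm odd}=\frac12\Lambda^LQ_e$ up to an error of $L^J$ norm at most $J^C\theta^L$. Here $Q_e$ is the signed sum of $\langle\phi(x),\phi(y)\rangle$ over all wires $xy$ over $e$, and $\|Q_e\|_J\le J^C$. By Hölder's inequality, it remains only to evaluate $\mathbb E\prod_eQ_e$.

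Each term of this product uses at most one leaf of each binary tree. Conditioning on the roots replaces $\phi$ at such a leaf by $\Lambda^\ell$ times its value at the root. Hence

$$
\mathbb E\prod_eQ_e=\Lambda^{2\ell J}\,\mathbb E\prod_{e=uv}\sum_\beta\langle S^u_{e,\beta},S^v_{e,\beta}\rangle,
\qquad
S^v_{e,\beta}=\sum_{(\alpha,\epsilon):\,\alpha_e=\beta}\epsilon_e\,\phi\big(X_e^{v,\alpha,\epsilon}\big),
$$

where $\beta$ runs over labels and $X_e^{v,\alpha,\epsilon}$ is the root for $e$ in that site.

Fix a label $\beta_e$ on each edge. Sites are independent, so cumulants add over sites. The joint cumulant of the vectors $S^v_{e,\beta_e}$, for $e$ in a nonempty set $I$ of edges at $v$, contains the factor $\sum_\epsilon\prod_{e\in I}\epsilon_e$. This factor is zero unless $I$ consists of all $r$ edges.

The joint moment of all $r$ vectors therefore equals their joint cumulant. It is $2^{r-1}\kappa$ if the labelling is allowed at $v$, and zero otherwise. Contracting and summing over labellings proves (8). ∎

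### 5.2 A Network That Computes the Permanent

We need networks that encode a hard count and on which $\kappa[H]$ does not vanish. The tensor $\kappa$ has no known symmetry or sign. We obtain positivity by reflection, as in the chessboard estimates of Fröhlich et al. (1978).

**Lemma 8.** *Given a $2m\times2m$ zero-one matrix $a$, one can construct $H$ and its lists in polynomial time, with $J=4rm^2$, $\#H=\operatorname{per}(a)$ and $\kappa[H]\ge2^{-CJ}$. The numbered graph $H$ depends only on $m$ and $r$.*

*Proof.* A *cell* consists of two vertices joined through their positions $3,\dots,r$. Name its four remaining positions W, N, E, S. Its tensor is $\Xi_{wnes}=\sum_z\kappa_{wnz}\kappa_{esz}$. This is nonzero, since $\sum_{w,n}\Xi_{wnwn}=\|\kappa\|^2$.

Arrange cells on a $2m\times2m$ torus. Join successive columns alternately E to E and W to W, and successive rows alternately S to S and N to N.

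Let $\mathsf R$ be the $d^{2m}\times d^{2m}$ matrix of one row, from its N positions to its S positions. Define $\mathsf Y_{(w,w'),(e,e')}=\sum_{n,s}\Xi_{wnes}\Xi_{w'ne's}$. Then $\mathsf Y\ne0$, because $\sum_{w,e}\mathsf Y_{(w,w),(e,e)}=\|\Xi\|^2$. We have

$$
\|\mathsf R\|_F^2=\operatorname{tr}(\mathsf Y\mathsf Y^\top)^m\ge\|\mathsf Y\|^{2m},
\qquad
\kappa[H]=\operatorname{tr}(\mathsf R\mathsf R^\top)^m\ge\frac{\|\mathsf R\|_F^{2m}}{d^{2m(m-1)}}\ge\Big(\frac{\|\mathsf Y\|}{d}\Big)^{2m^2}.
$$

Label the edges between cells by 0 or 1. Cell $(i,j)$ may copy its left and top labels to its right and bottom edges. If $a_{ij}=1$, it may instead turn two incoming zeros into two outgoing ones. Edges that wrap around the torus are labelled 0, but are read as 1 by the cell they leave.

Every row and column must then contain exactly one cell of the second kind. So there are $\operatorname{per}(a)$ valid labellings.

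To enforce these rules with vertex lists, let one internal edge of each cell carry its four outer labels, and label any other internal edges 0. Each of the two vertices checks the rule and its own two outer labels. It has at most 16 allowed labellings. ∎

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 1(b).* Proposition 4 supplies an obstruction. Apply Lemmas 7 and 8 to $a$ and to the identity matrix. Choose $L=O(J\log J)$ so that $|\mathrm{err}|\le4^{-J}\kappa[H]$ in both cases. Since $\operatorname{per}(a)\le2^J$, the permanent is the integer nearest to $\Delta(a)/\Delta(I)$.

The denominator is at least $2^{-O(JL)}$. By (4), polynomially many bits of $Z$ and $Z^0$ on six skeletons suffice. The oracle supplies $Z$. Section S3 computes $Z^0$ from (3), using oracle calls on cycles to obtain the $\rho_i$. The zero-one permanent is #P-hard (Valiant, 1979). ∎

*Proof of the last assertion of Theorem 2.* Take $k\ge2$, $m>k+1$ and $a=I$, with $L$ as above. By (8), $c(G_+)\ne c(G_-)$. Section S4 shows that $G_+$ and $G_-$ are indistinguishable at order $k$. Section 3 then gives $Z^0(G_+)=Z^0(G_-)$. Hence $Z(G_+)\ne Z(G_-)$. ∎

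*Proof of Corollary 3.* If $\Psi$ is bounded, so is every eigenfunction with nonzero eigenvalue. A nonconstant bounded template therefore cannot satisfy (2).

If $\Psi>0$, then $\mathbb E_G[1/\Psi(X_s,X_t)]=Z(G-st)/Z(G)$. Deleting one edge of a path has the same effect on $Z$ as deleting the whole skeleton edge. The partition function of every query above is thus a telescoping product of reciprocals of such expectations. By (4), polynomial precision suffices. ∎

## 6 Finite Dichotomies And Approximate Inference

The theorems of Bulatov and Grohe (2005) and Govorov et al. (2020) cover all nonnegative symmetric matrices, without the normalization in (1). Our theorem does not contain theirs. It replaces finiteness of the state space by (A1) and (A2), and gives the degree bound three for every template.

The methods also differ. Finite-domain proofs rely on interpolation over polynomially many products of eigenvalues, which an infinite spectrum does not provide. Any replacement must also fail on every Gaussian template, including those with infinitely many features. In our proof, cumulants detect exactly where the Gaussian description breaks down.

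Our lower bounds concern exact inference. Theorem 1 addresses running time polynomial in the number of correct bits. It does not exclude time polynomial in the inverse error, and efficient approximations are known for various weakly non-Gaussian integrals (Barvinok, 2026). Theorem 2 needs anonymous nodes, since unlimited messages with identifiers could transmit the entire graph.

## 7 Conclusions and Further Work

For a symmetric pair distribution in Bethe form satisfying (A1) and (A2), Gaussianity in a feature space marks the boundary of exact inference on graphs with loops. The same boundary governs computational complexity and anonymous message passing, and it already appears at degree three. Natural next steps are to allow several edge types and unnormalized potentials, and to determine which further models become tractable on planar graphs.

# Supplementary Material

Section S1 proves the moment estimates. Section S2 proves Lemma 6. Section S3 gives the numerical details for Theorem 1. Section S4 proves that the twisted graphs are indistinguishable.

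## S1 Moment Estimates

Let $q'$ be the exponent conjugate to $q$. Hölder's inequality gives $\|T\|_{q'\to q}\le\|\Psi\|_q$. Interpolating with $\|T\|_{\infty\to\infty}=1$ gives
$$\|T\|_{p\to(q-1)p}\le\|\Psi\|_q^{q'/p},\qquad p\ge2.$$
Since $q-1>1$, the exponents are summable under iteration. Hence $\|T^j\|_{2\to p}\le C$ for some $j=O(\log p)$. An eigenfunction $u=\lambda^{-j}T^ju$ with $\lambda\neq0$ therefore satisfies $\|u\|_p\le p^C$.

Let $\Theta_k$ be the kernel of $T^k$ restricted to a closed invariant subspace on which $\|T\|\le\theta$, where $0<\theta<1$. Then $\Theta_k=(T^j\otimes T^j)\Theta_{k-2j}$. Minkowski's inequality gives $\|T^j\otimes T^j\|_{2\to p}\le C$, and $\|\Theta_i\|_2\le\theta^{i-1}\|\Psi\|_2$ for $i\ge1$. Thus

$$
\|\Theta_k\|_p\le p^C\theta^k\qquad(k\ge C\log p). \tag{9}
$$

By (A2), we can choose $L_0\ge3$ with $\|\Psi_k-1\|_6\le1/10$ for all $k\ge L_0$.

Finner's inequality (1992) states that $\mathbb E\prod_eF_e\le\prod_e\|F_e\|_3$ for nonnegative functions of independent variables, if each variable appears in at most three of them. This gives the upper bound in (4). Applied to $\Psi_e^2$, it shows that $P_\Gamma$ has a square-integrable density. By Cauchy–Schwarz, $L^{2p}$ bounds under the product measure give $L^p$ bounds under any fixed $P_\Gamma$.

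Each event $\{\Psi_e<1/2\}$ has probability at most $5^{-6}$, and shares variables with at most four others. The Lovász local lemma, with all weights $1/2$, shows that none occurs with probability at least $2^{-m}$. This gives the lower bound in (4). Both bounds also hold for $Z^0$, because $\Phi_k$ is a conditional expectation of $\Psi_k$.

Finally, for even $L$,
$$\Psi_L=\Phi_L+\Lambda^L\langle\phi(x),\phi(y)\rangle+\Theta_L,$$
where $\Theta_L$ satisfies (9) with a rate below $\Lambda$. Put $\bar\rho=\max_i|\rho_i|$, or 0 if $f$ is empty. Then $|\log\Phi_L|\le C\bar\rho^L(1+|f(x)|^2+|f(y)|^2)$. It follows that $\|\Phi_L^{-1}-1\|_p\le p^C\bar\rho^L$ for $L\ge C\log p$. Dividing by $\Phi_L$ proves (6), after increasing $\theta$ to at least $\Lambda\bar\rho$ and $\Lambda^2$.

## S2 Separation of a Gaussian Factor

We prove Lemma 6. Here $\Phi_k$ and $\Omega_k$ are formed from $g$. Write $t_v=g(X_v)$, and let $\mu_t$ be the conditional law of $X\sim\mu$ given $g(X)=t$.

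Because $g$ is a Gaussian factor, $\Omega_k$ is a doubly stochastic density on $\mu_t\otimes\mu_{t'}$ for almost every $(t,t')$. For $k\ge L_0$ it also lies in $L^6(\mu_t\otimes\mu_{t'})$ for almost every $(t,t')$.

With $\mathbb E$ denoting expectation under independent draws from $\mu$, define

$$
\zeta_\Gamma(t_U)=\frac{\mathbb E[\prod_\Gamma\Psi_e\mid t_U]}{\mathbb E[\prod_\Gamma\Phi_e\mid t_U]},\qquad U=U(\Gamma).
$$

When the lengths are at least $L_*$, this is a constant times a ratio of two nondegenerate Gaussian densities. So $\log\zeta_\Gamma$ agrees almost everywhere with a polynomial of degree at most two. We must show that it is constant when the lengths are at least $10L_*$.

**A local statement.** Let $\Sigma$ be a tree skeleton with lengths at least $L_*$. Let $\partial$ be a set of one, two or three leaves. Suppose their neighbours are distinct and have degree two, and call that set $\partial'$. Put $I=U(\Sigma)\setminus(\partial\cup\partial')$.

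Under $P_\Sigma$, let $\tau$ be the conditional density of $X_\partial$ given $t_{U(\Sigma)}$, relative to $\bigotimes_{w\in\partial}\mu_{t_w}$. We claim that $\tau$ does not depend on $t_I$.

Given the $t_v$ at all vertices, the law on $\Sigma$ has density $\prod_e\Omega_e$ relative to $\bigotimes_v\mu_{t_v}$. By double stochasticity, each $X_v$ has marginal $\mu_{t_v}$. Let $w'$ be the neighbour of $w\in\partial$. Then $\tau$ is a conditional average of $\prod_{w\in\partial}\Omega_{w'w}(X_{w'},\cdot)$. Jensen's and Hölder's inequalities give

$$
\|\tau\|_2^2\le\prod_{w\in\partial}\|\Omega_{w'w}\|^2_{L^6(\mu_{t_{w'}}\otimes\mu_{t_w})}. \tag{10}
$$

The right side is finite almost everywhere and does not involve $t_I$.

Glue two copies of $\Sigma$ along $\partial$. For this skeleton, $\zeta$ is the inner product of the two densities $\tau$. Thus, after fixing a typical $t_\partial$,

$$
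\big\langle\tau(t_I,t_{\partial'}),\ \tau(t'_I,t'_{\partial'})\big\rangle=e^{Q}
$$

almost everywhere, for a polynomial $Q$ of degree at most two. By (10), $Q$ is bounded above as a function of $(t_I,t'_I)$ for almost every $(t_{\partial'},t'_{\partial'})$.

Suppose the quadratic part of $Q$ in $(t_I,t'_I)$ is nonzero. Then the average of $e^Q$ over $t_I$ and $t'_I$ in a ball tends to zero as the radius grows. Choose a set $A$ of values of $t_{\partial'}$, of finite positive Lebesgue measure, on which (10) is bounded. Average $\tau$ over $t_I$ in the ball and $t_{\partial'}\in A$. By dominated convergence, the squared norm of this average tends to zero. But the average is a probability density relative to a probability measure, so its norm is at least one. This is a contradiction.

Hence $Q$ is affine in $(t_I,t'_I)$. Being bounded above, it is constant in those variables. For almost every choice of arguments, the difference $\tau(t_I,t_{\partial'})-\tau(\tilde t_I,t_{\partial'})$ is therefore orthogonal to the essential range of $\tau$. By separability, that range contains almost all values of $\tau$. The difference is zero, proving the claim.

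**The global statement.** Let $\Gamma$ have lengths at least $10L_*$. Split every edge into ten pieces of length at least $L_*$, obtaining $\Gamma'$. Distances below count these pieces.

Fix a nonisolated $u\in U(\Gamma')$. If a vertex of degree three lies within distance two of $u$, let $\Sigma$ be the ball of radius four around $u$. Otherwise use radius two. In both cases $\Sigma$ is a tree with at most one vertex of degree three. Its outermost sphere $\partial$ satisfies the conditions of the local statement, lies in $U(\Gamma')$, and has $u\in I$.

On a tree, $t$ has the same law under $P_\Sigma$ and $P^0_\Sigma$. Consequently

$$
\mathbb E\Big[\prod_\Sigma\Psi_e\ \Big|\ X_\partial,t_{U(\Sigma)}\Big]=\tau(X_\partial)\ \mathbb E\Big[\prod_\Sigma\Phi_e\ \Big|\ t_{U(\Sigma)}\Big].
$$

The last factor cancels between the numerator and denominator of $\zeta_{\Gamma'}$. What remains does not involve $t_u$. This holds for every $u$, trivially so for isolated vertices, and hence $\zeta_{\Gamma'}$ is constant. Integrating out the new vertices shows that $\zeta_\Gamma$ is constant. ∎

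## S3 Precision of the Computations

**Gaussian templates.** Under the promise $Z(G)\le2^b$, it suffices to compute $Z(G)^{-2}=\prod_iF_G(\rho_i)$ to $O(b)$ binary places. The integer polynomial $F_G$ is computable in polynomial time. This settles the case of finitely many polynomial-time computable $\rho_i$.

In general, only $O(n^2)$ indices have $|\rho_i|>1/(2n)$. Evaluate their factors directly. Let $p_j$ be the sum of $\rho_i^j$ over the remaining indices. For simple graphs, $\operatorname{tr}B=\operatorname{tr}B^2=0$ and $0\le\operatorname{tr}B^j\le n^j$. The logarithm of the remaining product is

$$
-\sum_{j\ge3}\frac{p_j\operatorname{tr}B^j}{j},
$$

whose $j$th term is $O(n^22^{-j})$. Polynomially many bits of the large $\rho_i$, and of polynomially many $p_j$, therefore suffice. These bits depend only on $\Psi$, $n$ and $b$, which proves Theorem 1(a).

**The reduction.** Let $1>\lambda_1>\lambda_2>\cdots$ be the distinct nonzero moduli of the nontrivial eigenvalues of $T$, with multiplicities $n_j$. A cycle of length $2k$ has partition function $1+\sum_jn_j\lambda_j^{2k}$.

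For a fixed $j$, subtract the terms before $\lambda_j$. The terms after it have exponentially small relative size as $k$ grows. Thus one call with $k=O(b)$, together with $O(b)$ bits of $\lambda_1,\dots,\lambda_{j-1}$, gives $b$ bits of $\lambda_j$.

The obstruction uses only finitely many $\rho_i$. Their signs and positions in this list, the relevant multiplicities, the skeleton $\Gamma$, and rational bounds for the constants are finite data built into the reduction. Formula (3) then gives $Z^0$ to any polynomial number of bits.

## S4 Indistinguishability of the Twisted Graphs

We adapt the argument of Cai et al. (1992). In each round of the bijective game, Spoiler lifts a pebble pair, Duplicator chooses a bijection between the graphs, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled nodes in a partial isomorphism.

Partition the nodes into blocks. The block of $v\in V(H)$ contains the copies of $\Gamma$ at $v$. The block of $e\in E(H)$ contains the remaining nodes of the binary trees for $e$ and of the wires over $e$. A flip at $v$ preserves every block, and moves nodes only in the blocks of $v$ and its incident edges.

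Let $G^e$ be the graph that uses negative wires over $e$ and positive wires elsewhere. Flips along a path in $H$ from $e$ to $e'$ give an isomorphism from $G^e$ to $G^{e'}$.

Given at most $k+1$ blocks, call a cell *occupied* if it contains a vertex indexing one of them, or an end of an edge indexing one of them. At most $2k+2<2m$ cells are occupied. Call a horizontal edge between cells *safe* if its row has no occupied cell. Safe edges exist. Any two are connected through unoccupied cells, using their rows and an unoccupied column.

Duplicator maintains an isomorphism $G_-\to G^e$, with $e$ safe for the pebbled blocks, that sends each pebbled node of $G_-$ to the node pebbled in $G_+$. Since $G^e$ and $G_+$ differ only in the wires over $e$, this gives a partial isomorphism.

After a pair is lifted, Duplicator considers each block $\mathcal B$. She chooses an edge $e_{\mathcal B}$ that is safe for $\mathcal B$ together with the remaining pebbled blocks. She moves $e$ to $e_{\mathcal B}$ by flips in cells not occupied by the remaining pebbles. These flips fix those pebbles.

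On $\mathc{B}$, she uses the resulting isomorphism $G_-\to G^{e_{\mathcal B}}$. That block is the same in $G^{e_{\mathcal B}}$ and $G_+$, so these choices together define a bijection from $G_-$ to $G_+$. Wherever Spoiler plays, the invariant is restored. ∎

## References

- Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.
- Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *Int. J. Math.* 3.
- Bulatov, A. and Grohe, M. (2005). The complexity of partition functions. *Theoret. Comput. Sci.* 348.
- Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.
- Curticapean, R. (2024). Count on CFI graphs for #P-hardness. *SODA*.
- Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.
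- Dyer, M. and Greenhill, C. (2000). The complexity of counting graph homomorphisms. *Random Structures Algorithms* 17.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Fröhlich, J., Israel, R., Lieb, E. and Simon, B. (1978). Phase transitions and reflection positivity. I. *Comm. Math. Phys.* 62.
- Govorov, A., Cai, J.-Y. and Dyer, M. (2020). A dichotomy for bounded degree graph homomorphisms with nonnegative weights. arXiv:2002.02021.
- Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* 8.
- Hella, L. (1996). Logical hierarchies in PTIME. *Inform. and Comput.* 129.
- Jaming, P., Matolcsi, M. and Révész, S. (2009). On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* 15.
- Johnson, J., Chernyak, V. and Chertkov, M. (2009). Orbit-product representation and correction of Gaussian belief propagation. *ICML*.
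- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Song, L., Gretton, A., Bickson, D., Low, Y. and Guestrin, C. (2011). Kernel belief propagation. *AISTATS*; arXiv:1105.5592.
- Valiant, L. (1979). The complexity of computing the permanent. *Theoret. Comput. Sci.* 8.
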